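\documentclass[10pt, conference]{IEEEtran}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{latexsym}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\Fq}{\mathbb{F}_q}

\title{\huge \bf The cut-set bound for zero-error computation can be exponentially loose on every large tree network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study networks in which all nodes must learn a Boolean function of their measurements with zero error, using interaction and block codes. Merging the nodes on each side of a cut gives a two node problem, and hence the cut-set lower bound. Kowshik and Kumar showed that on trees this bound is attained for sum-threshold functions. We show that for general functions it can be exponentially far from the truth.

For every tree on $n$ nodes, with $n$ sufficiently large, we construct a total Boolean function for which $O(\log n)$ bits per link satisfy the constraints of all cuts, including cuts with many links, while every strategy needs $\Omega(n^{0.1})$ bits per instance on some link. The gap cannot be more than exponential: on a tree, a cut-set rate of $c$ always yields an achievable rate of $2^c+1$.

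The construction uses large measurement alphabets, but on a line an exponential gap remains with one-bit measurements. On stars and complete graphs the function can be made symmetric, over a large alphabet. On the complete graph, the optimal rate then exceeds the cut-set rate by a factor $\Omega(n^{0.1}/\log n)$.
\end{abstract}

\section{INTRODUCTION}
A sensor network is usually deployed to evaluate a function of its data, and its links should be provisioned for that function. The standard way to estimate what the links must carry is to split the nodes into two groups, let each group pool its data for free, and find the communication complexity of the resulting two node problem. The links between the groups must together carry at least that many bits. Taking all splits gives the \textit{cut-set bound}.

Trees are the natural place to expect this bound to be accurate. There is no choice of routes, and every link is a cut by itself. Any one link can be run at its two node rate, by gathering the raw data at its two ends. The only question is whether all links can be run economically at the same time. Kowshik and Kumar \cite{KK} proved that they can for sum-threshold functions, and that they can to within one bit for a class of sum-interval functions. This raises the question of whether, perhaps up to a moderate loss, computing on a tree always reduces to two node problems.

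We show that it does not. We work in the setting of \cite{KK}. Links are noiseless, strategies are deterministic and interactive, blocks of any length may be coded together, and every node must obtain the function with zero error. Costs are measured in the worst case. All functions are \textit{total}, so there is no promise on the measurements. Let $R^*$ be the optimal number of bits per instance on the busiest link, and let $R_{cut}$ be the least common link rate that satisfies every cut. Our main result is that every sufficiently large tree on $n$ nodes has a Boolean function with
\begin{displaymath}
R_{cut}=O(\log n), \qquad R^*=\Omega(n^{0.1}).
\end{displaymath}
Thus no split of the nodes into two groups, connected or not, can prove more than the logarithm of the true rate, up to a constant factor. We also show that $R^*\le 2^{R_{cut}}+1$ on every tree, so the worst case is exponential and no worse.

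In Section \ref{sec_two}, we define the function, and show that two nodes can compute it with a number of bits proportional to the number of places where ownership of the input string changes, times a logarithm.

In Section \ref{sec_trees}, we prove the lower bound and deduce the result for trees. We then give the matching exponential upper bound, and a version for one-bit measurements on a line.

In Section \ref{sec_graphs}, we turn to general graphs. The exponential gap persists on all sparse connected graphs. On stars and complete graphs, a polynomial ratio between $R^*$ and $R_{cut}$ occurs for a symmetric function over a large alphabet.

\section{RELATED WORK}
Zero-error block computation in sensor networks was formulated in \cite{GK}. The results of \cite{KK}, developed further in \cite{KK2}, build on the exact block complexity of the AND function \cite{AC}. Besides the tree results above, they show that $R^*<2R_{cut}$ for sum-threshold functions on complete graphs. On directed trees with a single collector there is no interaction, and a cut-set bound is tight for every function \cite{KK2,HTYG}. Gaps in other directed networks are studied in \cite{AFKZ,HTYG}.

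In undirected networks, cuts are accurate in several important cases. For multiple unicast, routing comes within a logarithmic factor of the sparsest cut \cite{LLR}. On a line with inputs only at its two ends, the total cost of one instance is within a constant factor of the two node cost times the length \cite{Dietz}. Reductions to two nodes also give nearly tight bounds on total communication for many natural functions \cite{CRR}. When errors are allowed, the streaming lower bound of \cite{BGLWWZ} for the majority of random bits exhibits a logarithmic cost along a line that no single cut explains.

The closest earlier work is that of Draisma, Kushilevitz and Weinreb \cite{DKW} on partition arguments. For three parties, they show that two-party reductions can be exponentially weak for randomized and for nondeterministic complexity. For deterministic computation of total functions, they show that a large gap in total communication would bear on a generalized log-rank conjecture. Our result is for deterministic computation of total functions, but it concerns the rate per link in a growing network, and we draw no conclusion about that conjecture. We know of no earlier superpolynomial gap between $R^*$ and $R_{cut}$ in this setting, even for block length one.

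We use three ideas from communication complexity. The first is that of mutually exclusive tests which are easy to verify but hard to rule out \cite{Goos,BBGJK}, with the evidence for each test stored in the input as in \cite{ABK}. We need tests that can be verified along a line with logarithmically many bits, and Lemma \ref{lem_sweep} supplies these. The second is the use of inner products to hide variables; Lemma \ref{lem_rect} is a form of the argument of \cite{GLMWZ}. The third is that bounds on the measure of rectangles carry over to blocks \cite{FKNN,KKN}. We include proofs of everything we need.

\section{The two node problem}\label{sec_two}
Suppose the input of a function $f$ is divided between two nodes, both of which must learn $f$ on a block of $B$ instances. As in \cite{KK}, the complexity $C(f)$ is the limit, as $B\to\infty$, of the least worst-case number of bits exchanged divided by $B$. A protocol that solves one instance with $c$ bits shows that $C(f)\le c$. Logarithms are to base $2$, and $[a]=\{1,\ldots,a\}$.

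\subsection{Election functions}
Fix an integer $k\ge 4$, and set
\begin{gather*}
s=2^k,\qquad r=2^{9k},\qquad T=2^{8k},\\
d=10k,\qquad M=rs=2^d,\qquad q=4M^3.
\end{gather*}
The $M$ pairs $\ell=(i,v)\in[r]\times[s]$ are called \textit{candidates}. Identify them with the leaves of a complete binary tree of depth $d$. The set of leaves below a vertex is a \textit{cell}. A cell of \textit{height} $h$ has $2^h$ candidates, and if $h\ge1$ it has two child cells.

Given a cell $P$ and a candidate $\ell\in P$, we can partition $P$ into $\{\ell\}$ and the siblings of the cells $P'$ with $\ell\in P'\subsetneq P$. Any union of parts of such a partition is a \textit{simple} subset of $P$. A \textit{witness} is a pair $(P,Q)$, where $P$ is a cell or is empty, and $Q$ is a simple subset of the set of all candidates. There are at most $2M\cdot M2^{d+1}=q$ witnesses. We fix a map from the field $\Fq$ onto the witnesses, and use it to read field elements as witnesses.

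\begin{definition}[Panel]
A panel has $T$ columns. Column $j$ contains a \textit{mark} $z_j(P)\in\Fq$ for each cell $P$, and a variable $w_j(\ell)\in\Fq$ for each candidate $\ell$. Given $\ell$, read $w_j(\ell)$ as a witness $(P_j,Q_j)$, and let $Q_0$ be the set of all candidates. The panel \textit{accepts} $\ell$ if $Q_T=\emptyset$ and, for every $j\in[T]$,
\begin{itemize}
\item[(P1)] $z_j(P)\ne0$ for every cell $P$ containing $\ell$;
\item[(P2)] either $P_j=\emptyset$ or $z_j(P_j)=0$;
\item[(P3)] $Q_{j-1}\subseteq Q_j\cup P_j\cup\{\ell\}$.
\end{itemize}
\end{definition}
Here $Q_j$ records the rivals of $\ell$ that remain to be eliminated after column $j$.

\begin{lemma}\label{lem_unique}
A panel accepts at most one candidate.
\end{lemma}
\textbf{Proof:} Suppose it accepts $\ell$, and let $\ell'\ne\ell$. For the witnesses of $\ell$, there is a $j$ with $\ell'\in Q_{j-1}\setminus Q_j$. By (P3), $\ell'\in P_j$, and by (P2), $z_j(P_j)=0$. So (P1) fails for $\ell'$. $\Box$

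\begin{definition}[Election function]
Take a \textit{selector} $\sigma\in[s]^r$, a \textit{flag} $a_i(v)\in\Fq$ for each candidate $(i,v)$, and $s$ panels with separate variables. The candidate $\ell=(i,v)$ \textit{wins} if
\begin{itemize}
\item[(W1)] $\sigma_i=v$;
\item[(W2)] $a_i(v)\ne0$, and $a_{i'}(v)=0$ for all $i'\ne i$;
\item[(W3)] all $s$ panels accept $\ell$.
\end{itemize}
The election function $\Phi_k$ equals $1$ if some candidate wins, and $0$ otherwise.
\end{definition}

It remains to say how the input of $\Phi_k$ is presented. The flags, the marks and the $w_j(\ell)$ are called \textit{variables}. Their number $N$ satisfies $N\le M+3MsT\le4M^2$, so that $q\ge 8N$. Each variable is given as the inner product $\langle x,y\rangle$ of its own two vectors $x,y\in\Fq^4$. The variables are grouped into \textit{stations} as follows.
\begin{itemize}
\item For $i\in[r]$, flag station $i$ holds $a_i(1),\ldots,a_i(s)$.
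\item Each column of each panel consists of $d+2$ stations. One holds all the $w_j(\ell)$. For each $h\in\{0,\ldots,d\}$, one holds the marks of the cells of height $h$.
\end{itemize}
A station is written as its \textit{$x$-half}, which lists the $x$ vectors of its variables, followed by its \textit{$y$-half}. The input is the bit string made of the selector, then the flag stations, and then the panels, each written column by column. Since $s$ and $q$ are powers of two, every bit string of the right length is an input. That length is $\Theta(k2^{19k})$. We call the selector and the halves of the stations the \textit{parts} of the input. Their number is
\begin{displaymath}
m_k=1+2(d+3)2^{9k}.
\end{displaymath}

\subsection{Complexity of election functions}
Divide the bits of the input string between two nodes in any fixed way. An \textit{alternation} is a pair of adjacent bits held by different nodes.

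\begin{theorem}\label{thm_two}
If the division has $\tau$ alternations, then the two nodes can compute one instance of $\Phi_k$ by exchanging $O((\tau+1)k)$ bits.
\end{theorem}
\textbf{Proof:} Call a station \textit{split} if both nodes hold some of its bits. At most $\tau$ stations are split, and every other station is known completely to one node. The nodes can \textit{read} any given variable, or any $\sigma_i$, by announcing the $O(k)$ input bits that define it.

\textit{Testing a given candidate.} Consider a run of consecutive panels with $\tau'$ alternations inside it. We claim that $O((\tau'+1)k)$ bits decide whether all of them accept a given $\ell$. Call a column \textit{exposed} if it contains a bit of one of these alternations. The nodes read $w_j(\ell)$ in each of the at most $2\tau'$ exposed columns. Every split station of the run lies in an exposed column. In each split station of marks, the nodes read the at most two marks that appear in (P1) and (P2).

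Now in an exposed column the witness is public, and each relevant mark is known to some node. An unexposed column belongs wholly to one node, and each of its neighbours is either exposed or belongs to that same node. So every condition for acceptance can be checked by at least one node. Each node sends one bit to say whether all its checks pass, which proves the claim.

Condition (W1) is checked by reading $\sigma_i$. Condition (W2) is checked by reading one flag in each split flag station and exchanging two more bits. Hence $O((\tau+1)k)$ bits decide whether a given candidate wins. It is now enough to reduce the possible winners to at most one. There are two cases, and the division alone determines which applies.

\textbf{(a)} Suppose some panel belongs wholly to one node. By Lemma \ref{lem_unique}, it accepts at most one candidate. That node names the candidate, or says that there is none, using $O(k)$ bits.

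\textbf{(b)} Suppose every panel contains an alternation. Then $s\le\tau$. For each split flag station $i$, the nodes read $\sigma_i$ and then $a_i(\sigma_i)$. For each $v\in[s]$, each node also names a flag station $i$ that it holds completely and that has $a_i(v)\ne0$, if there is one. All this takes $O(\tau k+sk)=O(\tau k)$ bits.

For each $v$ for which a nonzero flag $a_i(v)$ has been revealed, put one such pair $(i,v)$ on a list, say the one with least $i$. If $(i,v)$ wins, then it is on the list. Indeed, by (W2) no other station has a nonzero flag for $v$. If station $i$ is split, its flag was revealed because of (W1), and otherwise it was named by its holder.

The list has at most $s$ entries, and some panel has at most $\tau/s$ alternations. Test every listed candidate on that one panel. This takes $s\cdot O((\tau/s+1)k)=O(\tau k)$ bits, and by Lemma \ref{lem_unique} at most one candidate passes. $\Box$

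\section{Computing Boolean functions on tree networks}\label{sec_trees}
Let $G=(V,E)$ be a connected graph on $n$ nodes. Each node has a block of $B$ measurements from a finite alphabet. A strategy runs for finitely many time slots, under the following rules.
\begin{itemize}
\item In each slot, the earlier transmissions on a link determine which of its ends, if either, sends a bit on it. Thus silence carries no information.
\item A transmitted bit is a function of the sender's block and of the earlier transmissions on the sender's links.
\end{itemize}
At the end, every node must know $f$ on all $B$ instances, for every input. The rate of a link is the worst-case number of bits on it, in both directions together, divided by $B$. Let $R^*(G,f)$ be the infimum, over all $B$ and all strategies, of the largest link rate.

For $\emptyset\ne A\subsetneq V$, let $\delta(A)$ be the set of links leaving $A$. Let $f_A$ be the two node problem obtained by merging the nodes of $A$, and merging those of $V\setminus A$. A strategy on $G$ gives a strategy for $f_A$ that uses only the bits on $\delta(A)$. Therefore
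\begin{displaymath}
R^*(G,f)\ \ge\ R_{cut}(G,f):=\max_{A}\frac{C(f_A)}{|\delta(A)|}.
\end{displaymath}

\begin{theorem}\label{thm_main}
For every tree $G$ on $n$ nodes, with $n$ sufficiently large, there are finite measurement alphabets and a total Boolean function $f$ such that
\begin{displaymath}
R_{cut}(G,f)=O(\log n),\qquad R^*(G,f)=\Omega(n^{0.1}).
\end{displaymath}
The implied constants do not depend on the tree.
\end{theorem}

Take the largest $k$ with $m_k\le n$. Then $k=O(\log n)$ and $n=O(k2^{9k})$, so that
\begin{equation}\label{eq_M}
M=2^{10k}=\Omega\big((n/\log n)^{10/9}\big)=\Omega(n^{1.1}).
\end{equation}
Root the tree at a leaf, and number the nodes $0,1,\ldots,n-1$ in depth-first preorder. Give the parts of the input of $\Phi_k$, in order, to the first $m_k$ nodes. Thus node $0$ holds the selector. The other nodes have constant measurements. Let $f=\Phi_k$.

\textbf{Proof of achievability across cuts:} Each rooted subtree is an interval of the numbering. Modulo $2$, the indicator of a set $A$ is a constant plus the sum of the indicators of the subtrees below the links of $\delta(A)$. So $A$ divides the input string with at most $2|\delta(A)|$ alternations. By Theorem \ref{thm_two}, $C(f_A)=O(|\delta(A)|\log n)$.

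\textbf{Proof of Lower Bound:} The idea is as follows. To be sure that nobody wins, the network must rule out every candidate. Ruling out half of them through the selector requires about $r$ bits from node $0$ alone. Ruling out half of them through the flags and panels requires about $M$ bits in total, and $M$ is much larger than $n$. Two merged nodes escape this choice, because they see unsplit stations for free and need the selector only at the split ones.

We first show that it is expensive to obstruct the witnesses of a panel. Let $F$ be a set of \textit{forbidden} pairs $(j,P)$, where $j\in[T]$ and $P$ is a cell of height at least $1$.

\begin{definition}[Sweep]
Let $P$ be a cell and $I$ an interval of columns. A sweep of $P$ in $I$ is either
\begin{itemize}
\item a single pair $(j,P)\notin F$ with $j\in I$, or
\item the union of a sweep of one child of $P$ in $I_1$ and a sweep of the other child in $I_2$, where $I$ is cut into a left interval $I_1$ and a right interval $I_2$. Either child may come first.
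\end{itemize}
\end{definition}
By induction, the cells of a sweep partition $P$ and its columns are distinct. Moreover, for every $j$, the union of the cells used after column $j$ is a simple subset of $P$. For a single pair, this union is $P$ or $\emptyset$. Otherwise it is a simple subset of one child, together with all or none of the other child.

\begin{lemma}\label{lem_sweep}
Let $\phi(P,I)$ be the number of pairs $(j,P')\in F$ with $j\in I$ and $P'\subseteq P$. If $P$ has height $h$ and has no sweep in $I$, then
\begin{displaymath}
\phi(P,I)+1\ \ge\ \tfrac12\left(\tfrac23\right)^h(|I|+1)^2 .
\end{displaymath}
\end{lemma}
\textbf{Proof:} We use induction on $h$. All the pairs $(j,P)$ with $j\in I$ are forbidden, so $\phi(P,I)\ge|I|$. This settles the case $|I|\le1$. It also settles $h=0$, where no such pair is forbidden and hence $I$ is empty.

Let $h\ge1$ and $|I|\ge2$, and let $P',P''$ be the children of $P$. If $P'$ has no sweep in $I$, the induction hypothesis for $P'$ already gives the claim. So assume it has one. Write $(a,b)$ for the integers strictly between $a$ and $b$, and call $b-a$ the \textit{width} of this interval. Translate so that $I=(0,u)$, where $u=|I|+1$.

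Let $\alpha$ be least such that $P'$ has a sweep in $\{1,\ldots,\alpha\}$. Let $\beta$ be greatest such that $P'$ has a sweep in $\{\beta,\ldots,u-1\}$. Then:
\begin{itemize}
\item $P'$ has no sweep in $(0,\alpha)$ and none in $(\beta,u)$;
\item $P''$ has no sweep in $(\alpha,u)$ and none in $(0,\beta)$, since either would complete a sweep of $P$.
\end{itemize}
If $\alpha\le\beta$, the two intervals of $P'$ are disjoint. Otherwise the two intervals of $P''$ are disjoint. Take the disjoint pair, and let its widths be $g\le g'$. One of the intervals of the other child has width $u-g$; take it as well. The forbidden pairs counted for these three choices of child and interval are all different. They also differ from the $|I|$ pairs $(j,P)$. Since
\begin{displaymath}
g^2+g'^2+(u-g)^2\ \ge\ 2g^2+(u-g)^2\ \ge\ \tfrac23u^2,
\end{displaymath}
three applications of the induction hypothesis give
\begin{displaymath}
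\phi(P,I)\ \ge\ |I|+\tfrac12\left(\tfrac23\right)^{h}u^2-3 .
\end{displaymath}
As $|I|\ge2$, the claim follows. $\Box$

Next we choose a distribution on the inputs. The \textit{background} assignment gives the value $1$ to the marks of all cells of height at least $1$, and the value $0$ to every other variable. Its flags are all zero, so nobody wins, whatever the selector is. Let $\mu$ be the distribution that chooses, independently for each variable, a uniformly random pair of nonzero vectors in $\Fq^4$ whose inner product is the background value. Each single vector is then uniform on the nonzero vectors, so it takes any given value with probability at most $2q^{-4}$. We write $\mathbf{x}$ for the list of all $x$ vectors and $\mathbf{y}$ for the list of all $y$ vectors.

\begin{lemma}\label{lem_rect}
Let $X$ and $Y$ be sets of values of $\mathbf{x}$ and $\mathbf{y}$ with $\mu(X\times Y)\ge2^{-\kappa}$. There is a set $J$ of at most $\kappa$ variables such that every assignment to the variables which agrees with the background on $J$ is produced by some $(\mathbf{x},\mathbf{y})\in X\times Y$.
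\end{lemma}
\textbf{Proof:} Let $p$ be $\mu$ conditioned on $X\times Y$. Choose a largest set $J$ of variables whose vectors have a joint value $\omega$ with $p(\omega)\ge2^{|J|}\mu(\omega)>0$. The empty set qualifies. Since $p\le2^{\kappa}\mu$, we have $|J|\le\kappa$.

Let $K$ be a nonempty set of variables disjoint from $J$. By maximality, $p(\omega'\mid\omega)\le2^{|K|}\mu(\omega')$ for every joint value $\omega'$ of the vectors of $K$. Summing over the $y$ vectors, we see that under $p(\cdot\mid\omega)$ each value of $\mathbf{x}_K$ has probability at most $(4q^{-4})^{|K|}$. The same holds for $\mathbf{y}_K$.

Now draw $\mathbf{x}$ and $\mathbf{y}$ \textit{independently} from their marginals under $p(\cdot\mid\omega)$. The pair lies in $X\times Y$ and equals $\omega$ on $J$, so it produces the background on $J$. Let $\chi$ be a nontrivial additive character of $\Fq$, and let $(c_\iota)$ be a vector over $\Fq$ with support $K$. The matrix with entries $\chi(\sum_{\iota\in K}c_\iota\langle x_\iota,y_\iota\rangle)$ is a character table of $\Fq^{4|K|}$, so its operator norm is $q^{2|K|}$. The squared Euclidean norm of a probability vector is at most its largest entry. Hence
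\begin{displaymath}
\Big|\mathbb{E}\,\chi\Big(\sum_{\iota\in K}c_\iota\langle x_\iota,y_\iota\rangle\Big)\Big|\le q^{2|K|}(4q^{-4})^{|K|}=(4q^{-2})^{|K|}.
\end{displaymath}
Summed over all nonzero vectors $(c_\iota)$ supported outside $J$, these bounds total at most
\begin{displaymath}
(1+4/q)^N-1\ \le\ e^{1/2}-1\ <\ 1 .
\end{displaymath}
By Fourier inversion, every assignment to the variables outside $J$ has positive probability. $\Box$

\begin{lemma}\label{lem_trade}
Let the parts of the input of $\Phi_k$ be held by distinct nodes of any network, with node $0$ holding the selector. Suppose a strategy with block length $B$ always sends at most $BL$ bits in total, and at most $BL_0$ bits from node $0$. Then
\begin{displaymath}
\frac{L_0}{r}+\frac{4L}{M}>1 .
\end{displaymath}
\end{lemma}
\textbf{Proof:} Suppose not. Let $\nu$ be the uniform distribution on selectors, and draw the $B$ instances independently from $\nu\times\mu$. Let $\Pi$ be the record of all transmissions in the network.

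\textit{Step 1: a large set on which $\Phi_k$ vanishes.} The input blocks that produce a given record $\pi$ form a product set over the nodes, because each node's bits constrain only its own block. Each node holds only the selector, only $x$ vectors, only $y$ vectors, or nothing. So this set has the form $S^\pi\times X^\pi\times Y^\pi$. The block of function values is constant on it, since changing one node's block within the set leaves the output of another node unchanged. If $\pi$ has positive probability, that block is all zeros.

With the vectors fixed, the record is determined by the bits of node $0$, and so has at most $2^{BL_0}$ possible values. The conditional probability of a possible record $\pi$ is $\nu^B(S^\pi)$. Unconditionally, there are at most $2^{BL}$ records, and $\Pr[\Pi=\pi]\le\mu^B(X^\pi\times Y^\pi)$. Bounding each entropy by the logarithm of the number of values gives
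\begin{displaymath}
\mathbb{E}\log\frac1{\nu^B(S^\Pi)}\le BL_0,\quad
\mathbb{E}\log\frac1{\mu^B(X^\Pi\times Y^\Pi)}\le BL .
\end{displaymath}
The measure of a set of blocks is at most the product of the measures of its projections on the $B$ instances. Averaging over records and instances, we therefore find projections $S,X,Y$, all from one record and one instance, with
\begin{displaymath}
\frac1r\log\frac1{\nu(S)}+\frac4M\log\frac1{\mu(X\times Y)}\ \le\ \frac{L_0}{r}+\frac{4L}{M}\ \le\ 1 .
\end{displaymath}
Thus $\nu(S)\ge2^{-r}$ and $\mu(X\times Y)\ge2^{-M/4}$. Every point of $S\times X\times Y$ extends to a point of $S^\pi\times X^\pi\times Y^\pi$, so $\Phi_k=0$ on $S\times X\times Y$.

\textit{Step 2: a candidate that has not been ruled out.} Lemma \ref{lem_rect} gives a set $J$ with $|J|\le M/4$. Suppose $\sigma_i$ takes $n_i$ values on $S$. Then $\prod_i n_i\ge|S|\ge(s/2)^r$, and the inequality of the means gives $\sum_i n_i\ge M/2$. So at least $M/2$ candidates satisfy (W1) for some selector in $S$.

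Call a variable \textit{private} to $\ell$ if it is the flag of $\ell$, or is one of the $z_j(\{\ell\})$ or $w_j(\ell)$ in some panel. No variable is private to two candidates. Hence there are a candidate $\ell=(i,v)$ and a selector $\sigma\in S$ such that $\sigma_i=v$ and no private variable of $\ell$ is in $J$.

\textit{Step 3: making it win.} Start from the background and set $a_i(v)=1$, which gives (W2). Now treat each panel separately. For $P$ of height at least $1$, forbid $(j,P)$ if the mark $z_j(P)$ is in $J$ or if $\ell\in P$. Since $k\ge4$ and $2^{16}>3^{10}$,
\begin{displaymath}
|F|+1\le\frac M4+dT+1\le\frac M2<\frac12\Big(\frac23\Big)^dT^2 .
\end{displaymath}
By Lemma \ref{lem_sweep}, the cell of all candidates has a sweep in $[T]$.

Let $Q_j$ be the union of the cells that this sweep uses after column $j$. Let $P_j$ be the cell it uses in column $j$, except that $P_j=\emptyset$ if there is none or if that cell is $\{\ell\}$. Set $w_j(\ell)$ to a code for the witness $(P_j,Q_j)$. Then $Q_T=\emptyset$ and (P3) holds. Set $z_j(\{\ell\})=1$ for all $j$, and $z_j(P_j)=0$ whenever $P_j\ne\emptyset$. No $P_j$ contains $\ell$, so (P1) and (P2) both hold.

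We have changed no variable of $J$. The private variables of $\ell$ lie outside $J$. If $P_j$ is a singleton, its mark was already $0$, and otherwise its mark lies outside $J$ because $(j,P_j)\notin F$. By Lemma \ref{lem_rect}, the new assignment is produced by a point of $X\times Y$. With the selector $\sigma$, candidate $\ell$ wins there. This contradicts Step 1. $\Box$

We now return to the tree. If every link has rate at most $R$, we may take $L_0=R$, since node $0$ is a leaf, and $L=nR$. Lemma \ref{lem_trade} gives $R(s+4n)>M$. As $s\le n$, we obtain $R>M/(5n)$, which is $\Omega(n^{0.1})$ by (\ref{eq_M}). Theorem \ref{thm_main} is proved. $\Box$

\subsection{The gap is at most exponential}
The next bound combines the rank method \cite{AC} with the one-way tree strategy of \cite{KK2}.

\begin{theorem}\label{thm_conv}
For every tree $G$ and every total Boolean function $f$,
\begin{displaymath}
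R^*(G,f)\le2^{R_{cut}(G,f)}+1 .
\end{displaymath}
\end{theorem}
\textbf{Proof:} Root the tree, and let $A$ be the subtree below a link. Let $W$ be the $0/1$ matrix of $f_A$, with rows indexed by the measurements in $A$, and let $\rho$ be its real rank. The blocks on which all $B$ values equal $1$ have indicator matrix $W^{\otimes B}$, of rank $\rho^B$. A two node strategy with $b$ bits partitions these blocks into at most $2^b$ rectangles, so $\rho^B\le2^b$. Hence $\rho\le2^{C(f_A)}\le2^{R_{cut}}$.

A row of $W$ is determined by its $\rho$ entries in a basis of the columns. Each node sends these $\rho$ bits to its parent. It can find its own row by substituting, for each child's subtree, any measurements that have the row this child reported. Such a substitution never changes $f$. The root learns $f$ in the same way, and one more bit on each link distributes it. $\Box$

By Theorems \ref{thm_main} and \ref{thm_conv}, the supremum of $R^*$ over all trees and total Boolean functions with $R_{cut}\le c$ is $2^{\Theta(c)}$ as $c\to\infty$.

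\subsection{Extension to binary alphabets}
On a line, large measurements are not needed.

\begin{theorem}
Let $G$ be the line on $n$ nodes, with $n$ sufficiently large, and let each node hold one bit. There is a function $f:\{0,1\}^n\to\{0,1\}$ with $R_{cut}(G,f)=O(\log n)$ and $R^*(G,f)=\Omega(n^{0.05})$.
\end{theorem}
\textbf{Proof:} Take the largest $k$ for which the input string of $\Phi_k$ has at most $n$ bits, and lay it along the line, ignoring any remaining bits. Then $n=O(k2^{19k})$. A set $A$ causes at most $|\delta(A)|$ alternations, so Theorem \ref{thm_two} bounds $R_{cut}$.

For the lower bound, fix the ignored bits and merge the nodes that hold each part. Node $0$ is then an end of a line of at most $m_k+1$ merged nodes. As above, Lemma \ref{lem_trade} gives $R^*=\Omega(M/m_k)=\Omega(2^k/k)$, which is $\Omega(n^{0.05})$. $\Box$

\section{Computing Boolean functions in general graphs}\label{sec_graphs}
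Lemma \ref{lem_trade} makes no use of the topology, so the gap extends to all sparse networks.

\begin{theorem}\label{thm_graph}
For every connected graph $G=(V,E)$ on $n$ nodes, with $n$ sufficiently large, there are finite alphabets and a total Boolean function $f$ with
\begin{displaymath}
R_{cut}(G,f)=O(\log n),\qquad R^*(G,f)=\Omega(n^{1.1}/|E|).
\end{displaymath}
\end{theorem}
\textbf{Proof:} Root a spanning tree at a node of least degree in $G$, and assign the parts in preorder as in Theorem \ref{thm_main}. Every cut of $G$ has at least as many links as it has in the spanning tree, which bounds $R_{cut}$. If every link has rate at most $R$, we may take $L=|E|R$ and $L_0=2|E|R/n$. Since $2s\le n$, Lemma \ref{lem_trade} gives $R>M/(5|E|)$. Now use (\ref{eq_M}). $\Box$

This covers grids, planar graphs and all connected graphs of polylogarithmic average degree. On the complete graph, $R^*/R_{cut}$ is below $2$ for sum-threshold functions \cite{KK}. Our last result shows that symmetry alone gives no comparable guarantee.

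\begin{theorem}
For all sufficiently large $n$, there is a symmetric total Boolean function $f$ of $n$ measurements from a common finite alphabet such that:
\begin{itemize}
\item on the star, $R_{cut}=O(\log n)$ and $R^*=\Omega(n^{0.1})$;
\item on the complete graph, $R^*/R_{cut}=\Omega(n^{0.1}/\log n)$.
\end{itemize}
\end{theorem}
\textbf{Proof:} Choose $k$ as in Theorem \ref{thm_main}, and number the parts $0,\ldots,m_k-1$. A measurement consists of a label in $\{0,\ldots,n-1\}$ and a string as long as the longest part. Let $f=0$ if two labels coincide. Otherwise, read each part from the beginning of the string with the corresponding label, and let $f=\Phi_k$. This function is invariant under permutations of the nodes.

Consider a cut whose smaller side has $a$ nodes. That side announces its labels, and the other side replies whether all $n$ labels are distinct. If they are, both sides know how the input string is divided, and it has at most $2a$ alternations. By Theorem \ref{thm_two}, the cut needs $O(a\log n)$ bits. It has at least $a$ links in the star, and at least $an/2$ in the complete graph. So $R_{cut}$ is $O(\log n)$ and $O(n^{-1}\log n)$ respectively.

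For the lower bounds, fix distinct labels, giving label $0$ to a node of least degree. The calculation in Theorem \ref{thm_graph} gives $R^*=\Omega(n^{0.1})$ on the star and $R^*=\Omega(n^{-0.9})$ on the complete graph. $\Box$

\section{Concluding Remarks}
We have determined how far zero-error computation on trees can be from its cut-set bound. In the worst case over total Boolean functions, the optimal link rate is exponential in the cut-set rate, and such a gap occurs on every sufficiently large tree. Neither long blocks nor cuts with many links remove it. The link-by-link optimality found in \cite{KK} therefore depends on the structure of sum-threshold functions, and a general theory of interactive computation on trees needs lower bounds that involve more than two parties.

Our function is designed for the separation, and the results are asymptotic. We have not tried to optimize the exponents. The symmetric example uses a large alphabet, and among trees we have shown its gap only for the star. It remains open whether a symmetric function can have an exponential gap on a line, or on any tree of bounded degree.

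\end{document}
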